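# Sharpness Costs Experts: Lower Bounds on Oracle Inequalities for Dense and Sparse Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Nguyen and Rinaldo (2026) proved fast-rate oracle inequalities for dense, Top-$k$ and Top-$p$ Mixture-of-Experts (MoE) models, with the approximation error multiplied by $3$. We ask how many experts an estimator needs to bring this factor down to $1$ when routing is linear softmax. For Top-$p$ routing, no fixed number is enough. Already against three experts in two input dimensions, the minimax excess risk of $M$-expert estimators from $n$ samples is $\min\{n^{-1/2},1/M\}$ up to a logarithm, for $9\le M\le n$. This holds even if the estimator may choose its routing rule, so the fast rate requires essentially one expert per sample. For dense and Top-1 models with $K$ experts in dimension at least three, $K^2$ experts are necessary and sufficient, up to logarithms. For Top-$p$ and Top-1 routing we determine the whole trade-off between the leading constant, the remainder and the number of experts.

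## 1 INTRODUCTION

A Mixture-of-Experts model combines several predictors with input-dependent weights (Jacobs et al., 1991). Sparse versions evaluate only the $k$ best-scoring experts (Shazeer et al., 2017), or the fewest experts whose total probability reaches $p$ (Huang et al., 2024).

Since the regression function $f_\rho$ is rarely an MoE, estimators are judged by oracle inequalities. For each routing rule, Ghosh, Nguyen and Rinaldo (2026) show that least squares over a class $\mathcal H$ with $D$ parameters satisfies
$$\mathbb E\|\hat f-f_\rho\|_n^2\le 3\inf_{f\in\mathcal H}\|f-f_\rho\|_n^2+\tilde{\mathcal O}\Big(\frac{D+\text{routing cost}}{n}\Big)\tag{1.1}$$
on every fixed design. Their lower bound concerns the second term. Under misspecification, however, the factor $3$ dominates, because its cost does not vanish as $n$ grows.

The factor comes from non-convexity, and the usual remedy is to output the average of two fitted models. For feed-forward networks this only doubles the width. The average of two MoEs has two routers. We show that replacing them by one router is expensive, and for Top-$p$ routing about as expensive as memorizing the sample. Our contributions are the following.

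**Top-$p$ routing.** With leading constant $1+\eta$ and $M\le n$ experts, the remainder is at least of order $\min\{n^{-1/2},(\eta n+M)^{-1}\}$. The estimator may use any of the three routing rules, with any $k$, any threshold and unbounded router weights.

**Dense and Top-$k$ routing.** In dimension $d\ge3$, with $M\le K^2$ and $k$ fixed, the remainder is at least of order $\min\{\sqrt{Kd/n},\,Kd/(n(\eta+M/K^2))\}$.

**Matching estimators.** Up to a logarithm, the first bound is attained for fixed $K$ and $d$, and the second is attained for Top-1 routing. For dense and Top-$k$ routing, a number of experts independent of $n$ always suffices.

## 2 RELATED WORKS

**Mixture-of-Experts Models.** The closest work is Ghosh, Nguyen and Rinaldo (2026), whose data model we adopt. He et al. (2026) obtain oracle risk bounds for dense and Top-$k$ gates through a discretization-based aggregation scheme. Nguyen et al. (2026) study expert recovery in well-specified models. Boix-Adserà and Rigollet (2025) separate MoE architectures by expressivity. To our knowledge, no earlier work bounds from below the number of experts needed for an oracle inequality with constant one.

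**Statistical Learning Theory.** Estimators confined to a non-convex reference class can suffer slow rates (Lee, Bartlett and Williamson, 1998; Juditsky, Rigollet and Tsybakov, 2008). Fast rates are restored by the star estimator (Audibert, 2007; Liang, Rakhlin and Sridharan, 2015), by $Q$-aggregation (Dai, Rigollet and Zhang, 2012), and by midpoint estimators (Mendelson, 2019; Kanade, Rebeschini and Vaškevičius, 2022). Our upper bounds use a two-point version of these ideas. Our testing argument is Assouad's (see Tsybakov, 2009).

Our lower bounds differ from the classical ones in two respects. (i) The estimator ranges over a much larger class than the reference class. (ii) It may average its experts through a softmax, so an argument about hard partitions does not suffice. Nor is it enough to show that the average of two reference models is hard to represent. We must show that no larger model gains even a small part of the benefit of averaging.

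## 3 BACKGROUND

**Notation.** Inputs lie in $\mathcal X=[-1,1]^d$ and outputs are scalar. A router with $K$ experts has affine scores $s_i(x)=\langle w_i,x\rangle+b_i$. Given $s\in\mathbb R^K$, rank the indices by decreasing score, breaking ties in favor of the smaller index. Let $S_\ell$ consist of the first $\ell$ indices (all of them if $\ell>K$), and put
$$Z_\ell(s)=\sum_{i\in S_\ell}e^{s_i-\max_j s_j},\qquad g^{(\ell)}_i(s)=\frac{e^{s_i}\mathbb 1[i\in S_\ell]}{\sum_{j\in S_\ell}e^{s_j}}.$$
An MoE computes $f(x)=\sum_i g_i^{(\ell)}(s(x))\,a_i(x)$, with experts $a_i\in\mathcal E$. Dense routing takes $\ell=K$ and Top-$k$ routing takes $\ell=k$. Top-$p$ routing, for $p\in(0,1)$, takes the least $\ell$ with $Z_\ell\ge pZ_K$.

We write $\mathcal H_K$, $\mathcal H_{K,k}$ and $\mathcal H_{K,p}$ for the three classes with at most $K$ experts. We write $\mathcal A_M$ for the union of $\mathcal H_M$, all $\mathcal H_{M,k}$ and all $\mathcal H_{M,p}$. Constants $c,C>0$ are absolute unless subscripted.

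**Assumption 3.1 (Data model).** We observe $y_t=f_\rho(x_t)+\xi_t$ for $t\in[n]$. The $x_t\in\mathcal X$ are fixed, $|f_\rho|\le B$, and the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$. We put $\|h\|_n^2=\frac1n\sum_t h(x_t)^2$.

**Assumption 3.2 (Experts).** The class $\mathcal E$ consists of $\Lambda$-Lipschitz maps $\mathcal X\to[-B,B]$ and contains every constant in $[-B,B]$.

Both assumptions hold throughout. For $\eta\in[0,2]$, the best remainder with leading constant $1+\eta$ is
$$\mathfrak R_\eta(\mathcal G,\mathcal H)=\sup_{x_1,\dots,x_n}\ \inf_{\hat f\in\mathcal G}\ \sup_{f_\rho}\Big\{\mathbb E\|\hat f-f_\rho\|_n^2-(1+\eta)\inf_{f\in\mathcal H}\|f-f_\rho\|_n^2\Big\}.$$
Here $\hat f$ ranges over all estimators, possibly randomized, with values in $\mathcal G$. Inequality (1.1) concerns $\eta=2$ and $\mathcal G=\mathcal H$. Our rates are expressed through
$$\Psi(\phi,\tau)=\min\Big\{B^2,\ B\sqrt\phi,\ \frac{\phi}{\min(1,\tau)}\Big\}.$$

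## 4 RATES FOR SHARP ORACLE INEQUALITIES

Both lower bounds rest on one reduction. A *triple* consists of three distinct inputs $(x^-,x^0,x^+)$. A function *$\zeta$-collapses* the triple if two of its three values differ by at most $\zeta$. For $0<\delta\le A$, define
$$\mathbf v_{+1}=\Big(-\frac{A-\delta}2,\,-\frac{A-\delta}2,\,A+\delta\Big),\qquad \mathbf v_{-1}=\Big(-A-\delta,\,\frac{A-\delta}2,\,\frac{A-\delta}2\Big).$$
The vector $\mathbf v_\omega$ is the best two-valued fit to $(-A+\delta\omega,\,0,\,A+\delta\omega)$. An estimator that collapses the triple must therefore guess $\omega$.

**Lemma 4.1 (Reduction).** *Let $n\ge3$, $N=\lfloor n/3\rfloor$, $J\ge1$, $\mu\in(0,1]$ and $\chi\ge1/N$. Suppose that for every $\zeta\in(0,B]$ there is a list of $N$ triples, any two equal or disjoint, divided into $J$ groups of at most $2N/J$ entries with equal triples in the same group, such that:*

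*(a) every $f\in\mathcal G$ $\zeta$-collapses all but at most $\chi N$ entries;*

*(b) for all $0<\delta\le A\le\mu B/2$ and $\omega\in\{\pm1\}^J$, some $f\in\mathcal H$ is coordinatewise within $\zeta$ of $\mathbf v_{\omega_j}$ on every triple of group $j$, for all $j$.*

*Then $\mathfrak R_\eta(\mathcal G,\mathcal H)\ge c\mu^2\,\Psi(\sigma^2J/n,\ \eta+\chi)$.*

The proof is in Appendix B.1.

### 4.1 Top-$p$ MoE Class

**Theorem 4.2.** *Let $d\ge2$, $K\ge3$ and $1/K<p<1$. For all $n\ge3$ and $M\ge1$,*
$$\mathfrak R_\eta(\mathcal A_M,\mathcal H_{K,p})\ge c_{K,p}\,\Psi\Big(\frac{\sigma^2}{n},\ \eta+\frac Mn\Big).$$

The proof is in Appendix B.2.

**Remark (Interpretation).** Take $B=\sigma=1$ and $\eta=0$. The excess risk is at least of order $n^{-1/2}$ for every $M\le\sqrt n$, and a remainder $\tilde{\mathcal O}(1/n)$ requires $M=\tilde\Omega(n)$. The proof uses only two reference models, with constant experts and router weights bounded independently of $n$. It therefore applies to compactly parametrized classes as in (1.1). The condition $p>1/K$ is needed, since otherwise Top-$p$ routing is Top-1 routing.

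**Remark (Mechanism).** A Top-$p$ model jumps along a curved surface, where the cumulative probability crosses $p$. The average of two models can jump along two nearly coincident curved surfaces. A single router cannot do this. Where its probabilities vary slowly, two crossings in quick succession force an added expert to have negligible weight. Its other transitions follow hyperplanes, which pass through only $O(M)$ generic points of a curve.

### 4.2 Dense and Top-$k$ MoE Classes

**Theorem 4.3.** *Let $d\ge3$, $K\ge4$ and $n\ge K^2d$. Let $\mathcal H$ be the $K$-expert class of any of the three routing rules. For all $M,k\ge1$,*
$$\mathfrak R_\eta(\mathcal H_M,\mathcal H)\ge c\,\Psi\Big(\frac{\sigma^2Kd}{n},\ \eta+\frac M{K^2}\Big),\qquad \mathfrak R_\eta(\mathcal H_{M,k},\mathcal H)\ge c\,\Psi\Big(\frac{\sigma^2Kd}{n},\ \eta+\frac{k^2M}{K^2}\Big).$$

The proof is in Appendix B.3. It places about $K^2$ triples in rows and columns on a parabolic cylinder. With $K$ experts, a router can decide independently in each row which point of the triples to separate from the other two. A dense router with $M$ experts can separate all three points in only $O(M)$ triples.

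**Remark (Experts and design).** Neither theorem depends on $\Lambda$ or on the number of parameters per expert. Both also hold for inputs drawn independently from the empirical distribution of the hard design, with error measured in the population norm. Indeed, the losses and Kullback–Leibler divergences in the proof are unchanged.

### 4.3 Minimax Optimality of the Lower Bounds

**Assumption 4.4 (Parametric experts).** The class $\mathcal E$ is convex. It is the image of a subset of the unit ball of $\mathbb R^{d_e}$ under a map that is $L$-Lipschitz into the supremum norm.

Put $D=K(d+1+d_e)$ and $\bar\phi=\frac{\sigma^2D}{n}\log(2+nK+L/B+B/\sigma)$.

**Theorem 4.5.** *Suppose that Assumption 4.4 holds.*

*(i) If $M\ge3K$, then $\mathfrak R_\eta(\mathcal H_{M,p},\mathcal H_{K,p})\le C_{K,d}\,\Psi(\bar\phi,\ \eta+M/n)$.*

*(ii) If $M\ge2K$, then $\mathfrak R_\eta(\mathcal H_{M,1},\mathcal H_{K,1})\le C\,\Psi(\bar\phi,\ \eta+M/K^2)$.*

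*(iii) If $k\le K$ and $M\ge k^2\binom Kk^2$, then $\mathfrak R_0(\mathcal H_{M,k^2},\mathcal H_{K,k})\le C\bar\phi$. In particular, $\mathfrak R_0(\mathcal H_{K^2},\mathcal H_K)\le C\bar\phi$.*

The proof is in Appendix B.4. For affine experts and $B=\sigma=1$, the three theorems give the following rates, each up to a factor $O(\log n)$.

| Routing | Range | Optimal remainder |
|---|---|---|
| Top-$p$, with $K\ge3$, $d\ge2$, $p>1/K$ fixed | $3K\le M\le n$ | $\min\{n^{-1/2},\ (\eta n+M)^{-1}\}$ |
| Top-1, with $K\ge4$, $d\ge3$, $n\ge K^2d$ | $2K\le M\le K^2$ | $\min\{\sqrt{Kd/n},\ Kd/(n(\eta+M/K^2))\}$ |

For dense routing with $d\ge3$, constant one with remainder $\tilde{\mathcal O}(Kd/n)$ requires $\tilde\Omega(K^2)$ experts once $n\ge K^3d$, and $K^2$ experts suffice.

## 5 CONCLUSION

The factor $3$ in (1.1) can be lowered to $1+\eta$ at the price of a factor $1/\eta$ in the remainder. Two routers and $2K$ experts remove this price (take $\tau=1$ in Appendix B.4). One router needs about $K^2$ experts for dense and Top-1 routing, and about $n$ experts for Top-$p$ routing.

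Our results concern worst-case designs, and our estimators are not computationally efficient. We have not determined the dependence on $K$ for Top-$p$ routing, the exact number of experts for Top-$k$ routing with $1<k<K$, or the rates under a fixed smooth input density.

# Supplementary Materials

## A Supplementary to *Background*

Signs take values in $\{-,0,+\}$. We use the standard count of faces in a hyperplane arrangement: $F$ affine functions on $\mathbb R^m$ realize at most $\sum_{i\le m}2^i\binom Fi\le(2F+1)^m$ sign vectors. We also use that nonzero nonnegative vectors $W,W'$ satisfy
$$\Big\|\frac W{\|W\|_1}-\frac{W'}{\|W'\|_1}\Big\|_1\le\frac{2\|W-W'\|_1}{\|W\|_1}.\tag{A.1}$$

Given $M$ and $\nu\in(0,1/4]$, let $T$ be the least multiple of $\nu$ with $T\ge\log(M/\nu)$. Put $\mathcal L=\nu\mathbb Z\cap[-T-\nu,T+\nu]$. Two score vectors of the same length, at most $M$, are *equivalent* if they give the same sign to $s_j-s_i-\lambda$ for all $i,j$ and all $\lambda\in\mathcal L$.

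**Lemma A.1.** *Equivalent vectors $s,s'$ have the same ranking, and for every $\ell$,*
$$Z_\ell(s')\le(1+3\nu)Z_\ell(s),\qquad\|g^{(\ell)}(s)-g^{(\ell)}(s')\|_1\le6\nu.$$

*Proof.* The rankings agree because $0\in\mathcal L$. Let $i$ be the top index, and put $W_j=e^{s_j-s_i}$ and $W'_j=e^{s'_j-s'_i}$. The two exponents either are both below $-T$ or differ by at most $\nu$. Hence $|W_j-W'_j|\le2\nu W_j+\nu/M$. Since $Z_\ell(s)\ge1$, the sum of these differences over $S_\ell$ is at most $3\nu Z_\ell(s)$. This gives the first bound, and (A.1) gives the second. ∎

**Lemma A.2 (Generic choice).** *Consider finitely many cells, each with a finite menu of options, and let $P\ge3$. Each $\theta\in\mathbb R^m$ declares some options bad, in a way determined by the signs of at most $P^7$ fixed affine functions of $\theta$. Suppose that for every $\theta$, the fractions of bad options sum over the cells to at most $1/P$. Then one can choose an option in each cell so that, for every $\theta$, at most $8m$ chosen options are bad.*

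*Proof.* Choose the options independently and uniformly. For fixed $\theta$, the probability that at least $8m+1$ are bad is at most $P^{-8m-1}$. There are at most $(2P^7+1)^m\le P^{8m}$ sign vectors. A union bound finishes the proof. ∎

## B Supplementary to *Rates for Sharp Oracle Inequalities*

### B.1 Proof of Lemma 4.1

Put $\phi=\sigma^2J/n$, $\tau=\eta+\chi$, $\delta=\min\{\sqrt\phi/3,\ \mu B/2\}$ and $\zeta=\delta/256$. We choose $A\in[\delta,\mu B/2]$ in Step 4.

**Step 1: Design and targets.** The design consists of the listed triples and $n-3N\le2$ extra copies of one middle point $x^0$. Note that $n\le5N$. For $\omega\in\{\pm1\}^J$, let $f_\omega$ take the values $(-A+\delta\omega_j,\,0,\,A+\delta\omega_j)$ on the triples of group $j$, and vanish elsewhere. Then $|f_\omega|\le B$.

Draw $\omega$ uniformly; all expectations below include this draw. Flipping $\omega_j$ changes at most $4N/J$ means, each by $2\delta$. The Kullback–Leibler divergence is thus at most $8\delta^2/(3\phi)\le1/2$. By Pinsker's inequality, every test of $\omega_j$ errs with probability at least $1/4$.

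**Step 2: Approximation error.** The vector $\mathbf v_{\omega_j}$ has squared error $(A-\delta)^2/2$ on a triple and $(A-\delta)^2/4$ at an extra point. Perturbing it by $\zeta$ adds at most $2A\zeta$ per point. By (b),
$$n\inf_{f\in\mathcal H}\|f-f_\omega\|_n^2\le\tfrac12(N+1)(A-\delta)^2+2nA\zeta.\tag{B.1}$$

**Step 3: Error of the estimator.** For an entry in group $j$, put $\hat\omega=1$ if $|\hat f(x^-)-\hat f(x^0)|\le\zeta$, and $\hat\omega=-1$ otherwise. The target gaps on the pairs $(x^-,x^0)$, $(x^0,x^+)$ and $(x^-,x^+)$ are $A-\delta\omega_j$, $A+\delta\omega_j$ and $2A$. A collapsed entry therefore has a collapsed pair with gap at least $A-\delta\omega_j\hat\omega$. Its squared error is at least
$$\tfrac12(A-\delta\omega_j\hat\omega-\zeta)_+^2\ge\tfrac12(A-\delta)^2+2A\delta\,\mathbb 1[\hat\omega\ne\omega_j]-2A\zeta.$$
The right side is at most $2A^2$, so after subtracting $2A^2$ it is a lower bound on the other entries too. By (a) and Step 1,
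$$n\,\mathbb E\|\hat f-f_\omega\|_n^2\ge N\big[\tfrac12(A-\delta)^2+\tfrac12A\delta-2A\zeta-2A^2\chi\big].$$
Subtract $1+\eta\le3$ times (B.1), and use $1/N\le\chi$. This gives
$$\mathfrak R_\eta\ge\frac Nn\big[\tfrac12A\delta-32A\zeta-4A^2\tau\big].\tag{B.2}$$

**Step 4: Choice of $A$.** If $\tau\le1/32$, take $A=\min\{\mu B/2,\ \delta/(32\tau)\}\ge\delta$. Then (B.2) is at least $A\delta/20\ge c\mu^2\Psi(\phi,\tau)$.

If $\tau>1/32$, take $A=\delta$. Now $\mathbf v_{\omega_j}$ equals the target, so the approximation error is at most $\zeta^2$. The target at $x^+$ is $2\delta$ or $0$. Whenever the test $\hat f(x^+)\ge\delta$ errs, the squared error there is at least $\delta^2$. Hence $\mathfrak R_\eta\ge\delta^2/20-3\zeta^2\ge c\mu^2\Psi(\phi,\tau)$. ∎

### B.2 Proof of Theorem 4.2

We verify the hypotheses of Lemma 4.1 with $J=1$. We may take $d=2$, by setting the other coordinates to zero. Given $\zeta$, put $\nu=\zeta/(18(B+\Lambda))$. If $g(x)$ denotes the gate vector of an MoE $f$, then
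$$\|x-x'\|\le\nu\ \text{ and }\ \|g(x)-g(x')\|_1\le18\nu\quad\Longrightarrow\quad|f(x)-f(x')|\le\zeta.\tag{B.3}$$

**Step 1: The reference models.** Let
$$q=\frac{1-p}{p(K-1)}\in(0,1),\qquad\mu=\frac q{1+q},\qquad\mathcal C=\{z: e^{z_1}+(K-2)e^{z_2}=K-1\}.$$
The curve $\mathcal C$ is the graph of a strictly concave function and passes through the origin. Our triples have the form $x^\iota=z+\iota\varepsilon(1,1)$ for $\iota\in\{-1,0,1\}$, with center $z\in\mathcal C$.

For $\omega=\pm1$, use the scores
$$s_1=0,\qquad s_2=\log q+x_1-\frac{\omega\varepsilon}2,\qquad s_3=\dots=s_K=\log q+x_2-\frac{\omega\varepsilon}2.$$
When $z$ and $\varepsilon$ are small, expert 1 ranks first. Its softmax probability at $x^\iota$ is exactly
$$\Big(1+\frac{1-p}p\,e^{(\iota-\omega/2)\varepsilon}\Big)^{-1}.$$
It is therefore selected alone precisely when $\iota<\omega/2$. As $(z,\varepsilon)\to0$, the top two probabilities sum to $p(1+q)+o(1)>p$. So at the remaining points exactly two experts are selected, and the second has gate $\mu+o(1)$.

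Let $a$ be the first coordinate of $\mathbf v_\omega$, so that the last is $a+\Delta$ with $\Delta=(3A+\delta)/2$. Take the constant experts $a_1=a$ and $a_2=\dots=a_K=a+\Delta/\mu$. They lie in $[-2A,2A/\mu]\subseteq[-B,B]$. The output is $a$ when $\iota<\omega/2$, and $a+\Delta+o(1)$ otherwise, uniformly in $A$ and $\delta$. Thus (b) holds once the centers are close enough to the origin and $\varepsilon$ is small enough.

**Step 2: Choosing the centers.** Put $P=2NM^2|\mathcal L|$ and $Q=P^2$. Take $NQ$ distinct centers as in Step 1, and divide them into $N$ menus of size $Q$. No three centers are collinear. For small $\varepsilon\le\nu/3$, the segments $[x^-,x^+]$ are therefore disjoint, and no line meets three of them.

Given a router $\theta\in\mathbb R^{3M}$, call a center bad if the three score vectors of its triple are not all equivalent. In that case some $s_j-s_i-\lambda$ is nonconstant and vanishes on the segment. Each such function accounts for at most two centers. The bad fractions thus sum to at most $2M^2|\mathcal L|/Q\le1/P$. Badness is determined by the signs of $3NQM^2|\mathcal L|\le P^7$ affine functions of $\theta$.

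Lemma A.2 gives $N$ triples of which at most $24M$ are bad for any router. Routers with fewer than $M$ experts are covered by appending arbitrary scores, since equivalence passes to subvectors.

**Step 3: Every other triple collapses.** Consider a triple with equivalent score vectors. If two of its points use the same number of experts, Lemma A.1 and (B.3) show that it collapses. This covers dense routing and Top-$k$ routing for every $k$.

Otherwise the model uses some threshold $p'$. Name the points $y_1,y_2,y_3$ so that they use $\ell_1<\ell_2<\ell_3$ experts. Writing $Z_\ell(y)$ for $Z_\ell(s(y))$, we have
$$\frac{Z_{\ell_1}(y_1)}{Z_M(y_1)}\ \ge\ p'\ >\ \frac{Z_{\ell_2}(y_3)}{Z_M(y_3)}\ \ge\ (1+3\nu)^{-2}\,\frac{Z_{\ell_2}(y_1)}{Z_M(y_1)}.$$
Consequently
$$\big\|g^{(\ell_1)}(s(y_1))-g^{(\ell_2)}(s(y_1))\big\|_1=2\Big(1-\frac{Z_{\ell_1}(y_1)}{Z_{\ell_2}(y_1)}\Big)\le12\nu.$$
Lemma A.1 with $\ell=\ell_2$ now gives $\|g(y_1)-g(y_2)\|_1\le18\nu$. The triple collapses by (B.3).

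Hence (a) holds with $\chi=24M/N\le120M/n$, and Lemma 4.1 applies. ∎

### B.3 Proof of Theorem 4.3

Put $r=\lfloor K/4\rfloor$. Let $\kappa=k$ for Top-$k$ estimators and $\kappa=1$ for dense ones. Given $\zeta$, take $\nu$ as in Appendix B.2, and put
$$P=4r^2M^2|\mathcal L|,\qquad Q=P^2,\qquad R=1+\frac T\nu,\qquad\varepsilon=\frac{\nu}{16RQr^2}.$$
We work in $\mathbb R^3$ until Step 5. At the end we shrink the design into $\mathcal X$, which preserves affine routers and only decreases distances.

**Step 1: Choosing the triples.** The cell $(u,v)\in[r]^2$ lies in row $u$ and column $v$. Its options are $(\alpha,\beta,\gamma)\in[Q]^3$, and an option gives the triple
$$x^0=(u-\alpha\varepsilon^3,\ v-\beta\varepsilon^2,\ u^2+\gamma\varepsilon),\qquad x^+=x^0+2\alpha\varepsilon^3e_1,\qquad x^-=x^0+2\beta\varepsilon^2e_2.$$
Call $x^0$ the corner, $[x^0,x^+]$ the short edge and $[x^0,x^-]$ the long edge.

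An affine function *cuts* an edge if it has different signs at the endpoints. A cut of the short edge is *persistent* if the function also cuts the short edge of an option differing only in $\beta$, and of one differing only in $\gamma$. For the long edge, use $\alpha$ and $\gamma$ instead. Comparing zeros on the parallel edges shows that the gradient $w$ of a persistent cut satisfies
$$\text{short edge:}\qquad w_1\ne0,\quad|w_2|\le2Q\varepsilon|w_1|,\quad|w_3|\le2Q\varepsilon^2|w_1|;\tag{B.4}$$
$$\text{long edge:}\qquad w_2\ne0,\quad|w_1|\le2Q\varepsilon^{-1}|w_2|,\quad|w_3|\le2Q\varepsilon|w_2|.\tag{B.5}$$

Given a router $\theta\in\mathbb R^{4M}$, call an option bad if some $s_j-s_i-\lambda$ with $\lambda\in\mathcal L$ makes a non-persistent cut. Such an option is the only one on some axis-parallel line of $[Q]^3$ for which that function cuts that edge. There are four combinations of edge and direction, so one function spoils at most a fraction $4/Q$ of a menu.

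The bad fractions thus sum to at most $P/Q=1/P$. Badness is determined by the signs of $3r^2Q^3M^2|\mathcal L|\le P^7$ affine functions of $\theta$. Lemma A.2 gives one triple per cell such that at most $32M$ cells are bad for any router. Fix these triples and a model $f$ in the estimator's class.

**Step 2: Anchors and witnesses.** We assign each cell an *anchor* expert $i$. For Top-$k$ routing, it is the $k$-th ranked expert at $x^0$, provided that this expert exists and its score is within $T$ of the maximum. In all other cases it is the top expert at $x^0$. Put $h_j=s_j-s_i$. Then
$$h_j(x^0)\le T\ \text{ for all }j,\qquad\#\{j:h_j(x^0)>0\}<\kappa.\tag{B.6}$$

Call $j$ a *witness* for an edge $[x^0,x']$ if $h_j$ cuts it, or if
$$|h_j(x^0)-h_j(x')|\ge\nu\quad\text{and}\quad\max\{h_j(x^0),h_j(x')\}\ge-T.$$
In the second case, the interval between the two values has length at least $\nu$ and meets $[-T,T]$, so it contains a point of $\mathcal L$. In both cases, therefore, some $h_j-\lambda$ with $\lambda\in\mathcal L$ cuts the edge, and
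$$|h_j(x^0)|\le R\,|h_j(x^0)-h_j(x')|.\tag{B.7}$$

**Step 3: An edge without a witness collapses.** Let $S$ and $S'$ be the selected sets at $x^0$ and $x'$. Put $W_j=e^{h_j(x^0)}\mathbb 1[j\in S]$ and $W'_j=e^{h_j(x')}\mathbb 1[j\in S']$. For each $j$, the two values of $h_j$ differ by less than $\nu$ or are both below $-T$.

If all experts are selected, then $S=S'$. The same is true if the anchor is the $k$-th ranked expert, because no $h_j$ changes sign. In the remaining case, $h_j(x^0)<-T$ for every $j\notin S$. Each $j\in S'\setminus S$ then has $h_j(x')<-T+\nu$. Each $j\in S\setminus S'$ ranks below such an index at $x'$, so both of its values are below $-T+2\nu$.

In every case $|W_j-W'_j|\le2\nu W_j+2\nu/M$. Also $\|W\|_1\ge W_i=1$. By (A.1) the two gate vectors differ by at most $8\nu$, and the triple collapses by (B.3).

**Step 4: Few cells have witnesses on both edges.** Call a cell *split* if it is not bad and both of its edges have witnesses. We claim that an expert $i$ anchors at most $4\kappa^2$ split cells.

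Let $j$ be a witness for the short edge of such a cell $(u,v)$, and let $w$ be the gradient of $h_j$. Let $y$ be the corner of any cell $(u',v')$. By (B.4) and (B.7),
$$\Big|\frac{h_j(y)}{w_1}-(u'-u)\Big|\le2RQ\varepsilon^3+Q\varepsilon^3+2Q\varepsilon r+2Q\varepsilon^2r^2<\frac12.\tag{B.8}$$
In particular, cells in different rows with anchor $i$ cannot share a short-edge witness.

Suppose that $\kappa+1$ of these cells, in different rows, have witnesses with $w_1>0$. At the corner of the cell with the largest row index, the other $\kappa$ witnesses satisfy $h_j>0$. This contradicts (B.6). The case $w_1<0$ is symmetric. So the split cells anchored at $i$ occupy at most $2\kappa$ rows.

Now let $j$ be a witness for the long edge, and let $y$ be the corner of a cell $(u,v')$ in the same row. By (B.5) and (B.7),
$$\Big|\frac{h_j(y)}{w_2}-(v'-v)\Big|\le2RQ\varepsilon^2+Q\varepsilon^2+4Q^2\varepsilon^2<\frac12.$$
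The same argument allows at most $2\kappa$ such cells in each row, which proves the claim.

Together with Steps 1 and 3, this shows that $f$ collapses all but at most $32M+4\kappa^2M\le36\kappa^2M$ of the $r^2$ triples.

**Step 5: The list.** Make $d-2$ copies of the configuration in $\mathbb R^d$. In the last $d-3$ coordinates, one copy has the zero vector and the others have the standard basis vectors. A router restricts to an affine router on each copy, so Step 4 applies to each.

Since $n\ge K^2d$, we have $N\ge r^2(d-2)$. Repeat the triples as evenly as possible to form a list of length $N$. Each appears at most $2N/(r^2(d-2))$ times. Let the groups be the rows of the copies. Then (a) holds with
$$J=r(d-2)\ge\frac{Kd}{21},\qquad\chi=\frac{72\kappa^2M}{r^2}\le\frac{C\kappa^2M}{K^2}.$$

**Step 6: The reference models.** Given $\omega$, let $\varpi_u$ be the affine function of the last $d-3$ coordinates whose value on each copy is the sign that $\omega$ gives to its row $u$. Use the $4r\le K$ affine scores
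$$s^{\rm col}_{v,\pm}=x_2^2-(x_2-v)^2\pm\tfrac12(x_2-v),$$
$$s^{\rm row}_{u,\pm}=8(r+1)^2\big(2ux_1-u^2-x_3+\tfrac12\varpi_u\big)\pm(x_1-u).$$

Consider a point of the cell $(u_0,v_0)$. The unique best column expert is $(v_0,\operatorname{sgn}(x_2-v_0))$, and its score lies in $(0,(r+1)^2)$. The large bracket in a row score is within $1/4$ of $-(u-u_0)^2+\varpi_u/2$. It is at least $1/4$ if $u=u_0$ and $\varpi_u=1$, and at most $-1/4$ otherwise.

In a group with sign $+1$, row experts therefore win. They send $x^+$ to $(u_0,+)$, and $x^0,x^-$ to $(u_0,-)$. In a group with sign $-1$, column experts win. They send $x^-$ to $(v_0,+)$, and $x^0,x^+$ to $(v_0,-)$. Giving these experts the corresponding constant values realizes $\mathbf v_{\pm1}$ exactly under Top-1 routing.

The winner is unique at every design point. Multiplying all scores by a large constant thus gives (b) under each routing rule, and Lemma 4.1 applies. ∎

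### B.4 Proof of Theorem 4.5

Fix the design and let $\mathcal H$ be the reference class. In part (i), $C$ may depend on $K$ and $d$. Write $\mathcal R(f)=\|f-f_\rho\|_n^2$ and $\hat{\mathcal R}(f)=\|f-y\|_n^2$.

**Step 1: A finite net.** Put $\nu=\min\{1/4,\ \sigma^2/(B^2n)\}$, and define $\mathcal L$ with $K$ in place of $M$. Identify two routers if, at every design point, their scores are equivalent and they select equally many experts. For dense and Top-$k$ routing there are at most $K(2nK^2|\mathcal L|+1)^{K(d+1)}$ classes.

For Top-$p$ routing we also record, for each $S\subseteq[K]$, where $\sum_{i\in S}e^{s_i}\ge p\sum_ie^{s_i}$. The family of sets $\{x:\sum_{i\le K}c_ie^{\langle w_i,x\rangle}\ge0\}$ has finite VC dimension, depending only on $K$ and $d$ (Karpinski and Macintyre, 1997). By Sauer's lemma, the number of classes grows by a factor of at most $(n+1)^{C_{K,d}}$.

Keep one router from each class, and take the experts from a $B\nu$-net of $\mathcal E$ of size at most $(1+2L/(B\nu))^{d_e}$. By Lemma A.1, the resulting set $\mathcal F\subset\mathcal H$ approximates every member of $\mathcal H$ within $7B\nu$ on the design. If $f^*$ minimizes $\mathcal R$ over $\mathcal F$, then
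$$\mathcal R(f^*)\le\inf_{\mathcal H}\mathcal R+\frac{28\sigma^2}n,\qquad\phi:=\frac{\sigma^2\log|\mathcal F|}n\le C\bar\phi.$$
The Gaussian moment generating function gives, for every $b>0$,
$$\mathbb E\max_{f\in\mathcal F}\big\{\langle\xi,f-f^*\rangle_n-b\|f-f^*\|_n^2\big\}\le\frac\phi{2b}.\tag{B.9}$$

**Step 2: Least squares.** The minimizer $\hat f$ of $\hat{\mathcal R}$ over $\mathcal F$ satisfies $\mathcal R(\hat f)\le\mathcal R(f^*)+2\langle\xi,\hat f-f^*\rangle_n$. For $\eta'\in(0,1]$, apply (B.9) with $b=\eta'/16$, and use $\|\hat f-f^*\|_n^2\le2\mathcal R(\hat f)+2\mathcal R(f^*)$. This yields
$$\mathbb E\,\mathcal R(\hat f)\le(1+\eta')\mathcal R(f^*)+22\phi/\eta'.$$
Since $\mathcal R\le4B^2$, the choices $\eta'=\min(1,\eta)$ (when $\eta>0$) and $\eta'=\min(1,\sqrt{\bar\phi}/B)$ give the remainder $C\Psi(\bar\phi,\eta)$, where $\bar\phi/0=\infty$.

**Step 3: Partial averaging.** For $\tau\in(0,1]$, let $(f_1,f_2)\in\mathcal F^2$ minimize
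$$\tfrac12\hat{\mathcal R}(f_1)+\tfrac12\hat{\mathcal R}(f_2)-\tfrac\tau8\|f_1-f_2\|_n^2.$$
Compare this pair with $(f_1,f^*)$ and with $(f^*,f_2)$. Adding the two inequalities gives
$$\tfrac12\mathcal R(f_1)+\tfrac12\mathcal R(f_2)-\tfrac\tau4\|f_1-f_2\|_n^2\le\mathcal R(f^*)+\sum_{m=1}^2\Big\{\langle\xi,f_m-f^*\rangle_n-\tfrac\tau8\|f_m-f^*\|_n^2\Big\}.$$
Suppose that at each design point a random model $\hat f$ equals $(f_1+f_2)/2$ with probability $\tau$, and each of $f_1,f_2$ with probability $(1-\tau)/2$. The left side is then its risk given the data. By (B.9),
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R(f^*)+8\phi/\tau.\tag{B.10}$$

It remains to build such a model, and an arbitrarily small error on the design is harmless. Swap $f_1$ and $f_2$ with probability $1/2$, and denote their scores and experts by $(s_i,a_i)$ and $(s'_i,a'_i)$.

**Step 4: Top-$p$ routing.** We first arrange that no cumulative probability of $f_1$ equals $p$ on the design. Multiply the scores by a number slightly above one. This strictly increases every proper cumulative probability, except at points where all scores coincide. Then subtract $it$ from $s_i$ for a much smaller $t>0$, which handles those points. Rankings and selected sets are unchanged.

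Let $n'\le n$ be the number of distinct design points. Choose $j=\min\{n',\lfloor M/(3K)\rfloor\}$ of them uniformly at random. Take a linear functional $z$ that separates the $n'$ points. Take $t_1<\dots<t_{2j}$, avoiding their values, so that each interval $(t_{2m-1},t_{2m})$ contains the value of one chosen point and of no other design point. Among the functions $\varphi_l(x)=\sum_{m\le l}(z(x)-t_m)$, $0\le l\le2j$, the unique maximum on $\{t_l<z<t_{l+1}\}$ is $\varphi_l$. Here $t_0=-\infty$ and $t_{2j+1}=\infty$.

For even $l$, use the experts $a_i$ with scores $\Gamma\varphi_l+s_i$. For odd $l$, use one expert with score $\Gamma\varphi_l$, whose constant value is that of $(f_1+f_2)/2$ at the chosen point. For large $\Gamma$, this Top-$p$ model equals the average at the chosen points and $f_1$ at the others. It has at most $(j+1)K+j\le M$ experts, and $\tau=j/n'\ge\min\{1,M/(6Kn)\}$.

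**Step 5: Top-1 routing.** Perturb the biases to remove ties on the design without changing the rankings. Choose a uniform subset $I\subseteq[K]$ of size $j=\min\{K,\lfloor M/K\rfloor-1\}$. Replace each expert $i\in I$ by the experts $(a_i+a'_{i'})/2$, with scores $s_i+ts'_{i'}$, where $i'$ runs over the experts of $f_2$.

For small $t>0$, this model equals the average wherever $f_1$ selects an index in $I$, and equals $f_1$ at the other design points. It has at most $K+jK\le M$ experts, and $\tau=j/K\ge\min\{1,M/(3K^2)\}$.

Taking the better of Step 2 and (B.10) proves (i) and (ii).

**Step 6: Dense and Top-$k$ routing.** Remove ties as in Step 5. Index new experts by $(S,i,S',i')$, where $S$ and $S'$ are index sets of the sizes that the two routers select, $i\in S$ and $i'\in S'$. There are at most $k^2\binom Kk^2$ of them. Give each the function $(a_i+a'_{i'})/2$ and the score
$$\Gamma\Big(\sum_{m\in S}s_m+\sum_{m\in S'}s'_m\Big)+s_i+s'_{i'}.$$
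As $\Gamma\to\infty$, the Top-$k^2$ gate concentrates on the indices whose $S$ and $S'$ are the two selected sets, and there it tends to the product of the two gates. The model therefore tends to $(f_1+f_2)/2$ on the design. Inequality (B.10) with $\tau=1$ proves (iii), and the case $k=K$ is the dense statement. ∎
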